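# A Short Proof of the Connected Neighbors Theorem for Moralized Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph can be learned by estimating its moralized graph and then deleting the edges added by moralization. The Connected Neighbors (CN) method of Fuccello, Yuan, Benos and Raghu does this with a restricted family of conditioning sets, and their main theorem states that the family contains a separating set for every added edge. Their proof uses the local Markov property, a case division on the number of parents, and two lemmas that analyze three active paths. We prove the full theorem from the definitions by examining one path, with no auxiliary lemmas or cited results. The key observation is that every collider on this path is an ancestor of the same endpoint. The proof also shows that the theorem survives when the d-connection requirement on connected neighbors is dropped.

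## 1 Introduction

### 1.1 Background

Constraint-based causal discovery removes an edge when it finds a set that d-separates the two endpoints [7]. Knowledge of the moralized graph narrows the search for such sets. Grow-Shrink [2] and MARVEL [3] work within Markov blankets, and Pellet and Elisseeff [5] use the triangles of the moralized graph to identify the edges added by moralization.

Fuccello et al. [1] search over subsets of those neighbors of an endpoint that share a triangle with it. Each remaining neighbor is included or excluded on the basis of one independence test. Their Theorem 2.2.1 states that this search always contains a separating set. The proof in [1] is the only earlier one known to us.

This paper gives a simpler proof. Three of its ingredients are not new. Conditioning on parents, and using triangles to restrict what a connected neighbor can be, come from [1]. Following a path to its first collider is the textbook argument for the local Markov property [4, 7]. Keeping only those members of a separator that can be reached from the other endpoint is familiar from algorithms for minimal d-separators [6, 8]. Our contribution is to show at the outset that all colliders of a hypothetical active path are ancestors of one endpoint. This single fact replaces Lemmas 2.2.2 and 2.2.3 of [1].

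### 1.2 Preliminaries

Throughout, $G$ is a finite directed acyclic graph (DAG). Arrows, paths and d-separation always refer to $G$.

**Definition 1.2.1** If $A \to B$, then $A$ is a **parent** of $B$ and $B$ is a **child** of $A$. We write $Pa(B)$ for the set of parents of $B$. If $A = B$ or $A \to \cdots \to B$, then $A$ is an **ancestor** of $B$ and $B$ is a **descendant** of $A$.

**Definition 1.2.2** The **moralized graph** $H$ is the undirected graph in which two distinct nodes are adjacent exactly when they are adjacent in $G$ or have a common child. We write $Adj(Y,H)$ for the neighbors of $Y$ in $H$. Thus any three distinct nodes with $A \to B \leftarrow C$ form a triangle in $H$.

**Definition 1.2.3** A **path** is a sequence of distinct nodes in which consecutive nodes are adjacent. An interior node is a **collider** if both of its edges on the path point into it, and a **non-collider** otherwise. Given a set $\mathbf S$ containing neither endpoint, the path is **active** if every collider has a descendant in $\mathbf S$ and no non-collider belongs to $\mathbf S$.

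**Definition 1.2.4** Two distinct nodes outside $\mathbf S$ are **d-connected** given $\mathbf S$ if some path between them is active given $\mathbf S$. Otherwise they are **d-separated** given $\mathbf S$.

## 2 Methods

### 2.1 Algorithm

**Connected Neighbors** For each edge $X - Y$ in a triangle of $H$, the method of [1] tests $X$ and $Y$ for independence given $\mathbf T \cup CN(Y,X)$, where $\mathbf T$ ranges over subsets of $Tri(Y)$. These sets are defined below. It runs the same search with $X$ and $Y$ exchanged, and deletes the edge if either search finds an independence. The pseudocode in [1] also updates the sets between rounds. The theorem, both there and here, concerns the sets computed from $H$.

### 2.2 Connected Neighbors Proof of Correctness

**Definition 2.2.1** The **triangle set** $Tri(Y)$ consists of the nodes $Z \in Adj(Y,H)$ such that some triangle of $H$ contains both $Y$ and $Z$.

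**Definition 2.2.2** The set of **connected neighbors** $CN(Y,X)$ consists of the nodes $Z \ne X$ in $Adj(Y,H) \setminus Tri(Y)$ that are d-connected to $X$ given $\{Y\}$.

**Theorem 2.2.1** (Fuccello et al. [1]) Let $X$ and $Y$ be adjacent in $H$ and d-separated given some set. Then they are d-separated given $\mathbf T \cup CN(X,Y)$ for some $\mathbf T \subseteq Tri(X)$, or given $\mathbf T \cup CN(Y,X)$ for some $\mathbf T \subseteq Tri(Y)$.

*Proof.* A single edge is always an active path, so $X$ and $Y$ are not adjacent in $G$. By acyclicity and symmetry, we may assume that $X$ is not a descendant of $Y$. Put

$$\mathbf T = Pa(Y) \cap Tri(Y), \qquad \mathbf S = \mathbf T \cup CN(Y,X).$$

**(1)** *Each $Z \in \mathbf S$ is a parent of $Y$ or has $Y$ as its only parent.* If $Z$ is not a parent of $Y$, then $Z \in Adj(Y,H) \setminus Tri(Y)$. Hence no third node $W$ satisfies $Y \to W \leftarrow Z$ or $Y \to Z \leftarrow W$. The first exclusion forces $Y \to Z$, and the second leaves $Z$ no other parent.

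In particular, $X, Y \notin \mathbf S$. Suppose that a path $\pi$ from $Y$ to $X$ is active given $\mathbf S$.

**(2)** *Every collider $C$ of $\pi$ is an ancestor of $Y$.* Take a descendant $Z \in \mathbf S$ of $C$. If $Z \to Y$, we are done. Otherwise $Y$ is the only parent of $Z$. Then $C \neq Z$, because $C$ has two parents, so a directed path from $C$ to $Z$ passes through $Y$.

**(3)** *The path $\pi$ begins $Y \leftarrow P$ for some parent $P$.* Otherwise, following its arrows forward from $Y$ leads to $X$ or to a collider. The first makes $X$ a descendant of $Y$, and the second gives a directed cycle by (2).

**(4)** *The node $P$ blocks $\pi$.* Since $X$ and $Y$ are not adjacent in $G$, we have $P \ne X$, so $P$ is a non-collider of $\pi$. The part of $\pi$ from $P$ to $X$ avoids $Y$, and its colliders are ancestors of $Y$ by (2). It is therefore active given $\{Y\}$. So $P \in CN(Y,X)$ unless $P \in Tri(Y)$, in which case $P \in \mathbf T$. Either way $P \in \mathbf S$, contradicting the assumption that $\pi$ is active. □

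## 3 Results

### 3.1 Simplicity

The proof in [1] takes as known that $Pa(Y)$ separates $X$ from $Y$, and then modifies this set in two directions.

First, the search may be unable to select a parent. For example, in $P \to Y \to C \leftarrow X$ the node $P$ belongs to neither $Tri(Y)$ nor $CN(Y,X)$. This leads to the case division on $|Pa(Y)|$ and to the two assertions of their Lemma 2.2.2. Second, the search always includes the connected neighbors, so their Lemma 2.2.3 must show that including them opens no path.

The proof above starts from a set of the required form, and statement (2) settles both issues. In (3) it rules out an active path that leaves $Y$ through a child. In (4) it shows that a parent through which an active path leaves $Y$ has already been selected.

| | Proof in [1] | Section 2.2 |
|---|---|---|
| Local Markov property | taken as known | not assumed |
| Case division on the number of parents of $Y$ | yes | no |
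| Auxiliary d-separation lemmas | 2 | 0 |
| Hypothetical active paths analyzed | 3 | 1 |
| Arguments following arrows to a collider | 3 | 1 |

### 3.2 Generality

The same argument proves a stronger statement.

**Corollary 3.2.1** Let $X$ and $Y$ be non-adjacent in $G$, with $X$ not a descendant of $Y$. Let $\mathbf N$ be any set with

$$CN(Y,X) \subseteq \mathbf N \subseteq Adj(Y,H) \setminus Tri(Y).$$

Then $X$ and $Y$ are d-separated given $(Pa(Y) \cap Tri(Y)) \cup \mathbf N$.

*Proof.* After its first two sentences, the proof of Theorem 2.2.1 uses only the present hypotheses on $X$ and $Y$. Apply it with $\mathbf S = \mathbf T \cup \mathbf N$. Step (1) needs only the upper inclusion on $\mathbf N$, steps (2) and (3) are unchanged, and step (4) needs only the lower inclusion. □

## 4 Discussion

Given the exact moralized graph and a d-separation oracle, the search of Section 2.1 with sets computed from $H$ recovers exactly the adjacencies of $G$. No edge of $G$ is deleted, because its endpoints cannot be separated. Every other edge of $H$ joins two nodes with a common child, so it lies in a triangle and is tested. Corollary 3.2.1 then supplies a separating set.

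Taking $\mathbf N = Adj(Y,H) \setminus Tri(Y)$ shows that the independence tests used to build the connected neighbor sets are unnecessary for this guarantee. They may still help with finite samples by keeping conditioning sets small, a question we do not study here.

## Broader Impact

This work makes an existing guarantee easier to verify and to teach. The guarantee assumes a correct moralized graph and correct independence decisions, so it does not certify graphs estimated from finite data.
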